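# The Price of Contamination in Adaptive Channel Access: A Hierarchy of Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that selects $k$ of $n$ channels can have logarithmic regret on stochastic channels and sublinear regret against an arbitrary oblivious jammer. Zhou and Jiang studied an intermediate regime, in which a jammer of attacking strength $\zeta$ contaminates a constant fraction of the slots. We ask how the optimal growth rate of the number of visits to bad channels depends on that fraction. For a receiver with sublinear adversarial regret, the rate is never logarithmic on nondegenerate Bernoulli channels. It is $\ln T$ times an $r$-fold iterated logarithm, so it passes through $\ln^2T$, $\ln T\ln\ln T$, $\ln T\ln\ln\ln T,\dots$ as the jammer weakens. When the jammer's duty cycle is known, we determine $r$ exactly, except at the transition points. When only $\zeta$ is known, we show that the worst-case value is $r=1/\zeta+O(1)$. The upper bounds are attained by EXP3++ with a new exploration rule.

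**Index Terms:** online learning, jamming, contaminated stochastic bandits, semi-bandits, lower bounds.

## I. Introduction

A wireless receiver rarely knows whether its channels are merely noisy or under attack. Multi-armed bandit (MAB) theory has a model for each case, and a single algorithm can be optimal in both [6], [7]. Many links lie between the two: they are stochastic most of the time and are disturbed in a small fraction of the slots.

Zhou and Jiang [1], building on Seldin and Slivkins [2], describe such links by an *attacking strength* $\zeta<1/2$. A channel with gap $\Delta$ may be contaminated in $\zeta\Delta t$ of the first $t$ slots. Their analysis counts visits to suboptimal channels and gives a bound of order $\ln^3T$, in which $\zeta$ affects only the constant. One might expect the true order to be $\ln T$ for small $\zeta$.

In this paper we ask whether the attacking strength changes the *order* of the optimal bound. We find that it does so infinitely many times.

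The reason is that a jammer can save its budget and spend it in one burst, which makes a bad channel look excellent. The receiver should not follow such a burst. An unrestricted jammer, however, can chain several bursts, and then the receiver must follow. A receiver that has taken $x$ samples during the earlier bursts can explain them as luck with probability $e^{-O(x)}$. It can therefore afford only $e^{O(x)}$ samples in the next one. Its sampling rate rises by at most one exponential per burst, and the number of bursts needed to overturn the channel ranking determines the rate at which it must start.

Write $\Lambda_r$ for the $r$-fold iterated logarithm. Our contributions are as follows.

*1)* For a known duty cycle, we prove matching bounds of order $\Lambda_r(T)\ln T$, with an explicit depth $r$ (Theorems 2 and 3).

*2)* For attacking strength $\zeta$ and unknown gaps, we improve $\ln^3T$ to $\Lambda_r(T)\ln T$ with $r=\max\{1,\lfloor1/\zeta\rfloor-9\}$. No depth above $\lfloor1/\zeta\rfloor$ is possible. For $0.382\le\zeta<1/2$ the order $\ln^2T$ is optimal (Theorem 4).

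*3)* Tolerating strong contamination forces regret $\Omega(\ln^2T)$ even on a link where no jammer appears (Theorem 5).

Section II reviews earlier work, and Section III gives the model. Section IV describes the algorithm. Sections V and VI contain the results and their proofs. Section VII covers implementation and an example, and Section VIII concludes.

## II. Related Works

Bubeck and Slivkins [3] began the study of algorithms for both stochastic and adversarial bandits. Seldin and Slivkins [2] introduced EXP3++ and the moderately contaminated regime, $\zeta=1/4$. Zhou and Jiang [1] introduced the parameter $\zeta$ and a version of EXP3++ for subsets of channels. Our algorithm keeps that template. Seldin and Lugosi [5] reduced the stochastic regret of EXP3++ to $O(\ln^2T)$, and noted that their improvement does not cover contamination.

Logarithmic stochastic regret is compatible with optimal adversarial regret, both for bandits [6] and for semi-bandits [7]. The conference version of [6] lists moderate contamination among the regimes it covers. The journal version treats a total corruption budget $C$ instead. Bounds for that model [6], [8]–[10] grow like $C$ or $\sqrt C$, so they are polynomial in $T$ here. Agrawal et al. [11] obtain logarithmic regret when each observation is contaminated independently. That model has no planned bursts and requires no adversarial guarantee.

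The closest lower bound is due to Auer and Chiang [4]. They show that nearly $\ln^2T$ stochastic regret is needed for high-probability adversarial guarantees, or for expected regret against adaptive adversaries. We borrow their idea of finding a sparsely sampled time block and changing measure inside it, which is also used in [8]. Our adversarial requirement is much weaker and is by itself compatible with logarithmic regret. The new step is a chain of changes of measure, one for each burst. Their algorithm also anticipates ours in raising its sampling rate after weak evidence of a change.

## III. Problem Formulation

### A. System Model

There are $n$ channels, and $1\le k<n$. In slot $t$ the receiver chooses a set $I_t$ of $k$ channels. It observes and suffers the losses $\ell_t(f)\in[0,1]$ for $f\in I_t$. It does not know the horizon. Let $N_T(f)$ be the number of slots $t\le T$ with $f\in I_t$.

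For $t\ge1$ put
$$\Lambda_0(t)=t,\qquad \Lambda_{i+1}(t)=1+\ln\Lambda_i(t).$$
Then $1\le\Lambda_{i+1}\le\Lambda_i$. Each $\Lambda_i$ increases to infinity, and each $\Lambda_i(t)/t$ is nonincreasing.

### B. The Regimes

*1) Adversarial regime.* The losses are arbitrary and fixed in advance. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\sum_{f\in I_t}\ell_t(f)-\min_{|S|=k}\sum_{t\le T}\sum_{f\in S}\ell_t(f).$$
An algorithm is **safe** if $\sup_\ell R(T)=o(T)$.

*2) Stochastic regime.* The loss vectors are i.i.d. We label the channels so that their means satisfy
$$\mu_1\le\dots\le\mu_k<\mu_{k+1}\le\dots\le\mu_n.$$
The receiver does not know this labeling. Channels $g\le k$ are *good*, and channels $f>k$ are *bad*. Put $\Delta_f=\mu_f-\mu_k$ and $\Delta=\Delta_{k+1}$. In a *Bernoulli instance*, all losses are independent Bernoulli variables.

*3) Contaminated stochastic regime.* Before the stochastic losses are drawn, a jammer fixes a set of locations $(t,f)$ and the losses there. For every $t\ge\tau$, at most $\rho_ft$ of the first $t$ slots of channel $f$ are contaminated. The receiver does not know $\tau$. We consider two budgets:

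- *Duty cycle* $\rho\in(0,1/2)$: every $\rho_f$ equals $\rho$.
- *Attacking strength* $\zeta\in(0,1/2)$: $\rho_f=\zeta\Delta_f$ on bad channels, and $\rho_g=\zeta\Delta$ on good ones.

The second is the budget of [1], with gaps measured from the $k$-th best channel. The two agree, with $\rho=\zeta\Delta$, when all bad channels have the same mean.

In this regime we use the *nominal regret*
$$\tilde R(T)=\mathbb E\sum_{t\le T}\Big(\sum_{f\in I_t}\mu_f-\sum_{g\le k}\mu_g\Big).$$
It satisfies
$$\Delta\sum_{f>k}\mathbb EN_T(f)\le\tilde R(T)\le\sum_{f>k}\mathbb EN_T(f).$$
Thus it has the order of the visit counts analyzed in [1], and it is the criterion used in [9]. Let $\tilde R^*(T)$ be its supremum over admissible jammers.

Constants in $O(\cdot)$ and $\Omega(\cdot)$, and thresholds implied by "large", may depend on the instance, the algorithm and $\tau$. They never depend on $T$ or on the jammer.

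### C. The Depth of an Instance

Put
$$\omega(\rho)=\frac{\rho}{1-\rho},\qquad \bar\mu=\mu_k+\rho_k(1-\mu_k).$$
The jammer can raise the average loss of channel $k$ to $\bar\mu$. For duty cycle $\rho$, it is unable to close the gap exactly when $(1-\rho)\mu_{k+1}>\bar\mu$, that is, when $\Delta>\omega(\rho)$. Define
$$d(x)=\min\{i\ge1:(1-\rho)^i\mu_{k+1}<x+\omega(\rho)\}.$$
The **depth** of the instance is $d(\bar\mu)$. The instance is *critical* if $(1-\rho)^i\mu_{k+1}=\bar\mu+\omega(\rho)$ for some $i\ge1$.

## IV. The Ladder Algorithm

Let $H=\ln\binom nk$ and $\eta_t=\sqrt{H/(2nt)}$.

> **Algorithm 1: LADDER.** Start with $\tilde L_0=0$. In each slot $t$:
>
> 1. Set $\varepsilon_t(f)=\min\{1/(2n\sqrt t),\ \xi_t(f)\}$.
> 2. Choose at most one channel to explore, choosing $f$ with probability $\varepsilon_t(f)$. If $f$ is chosen, let $I_t$ consist of $f$ and the $k-1$ other channels with smallest $\tilde L_{t-1}$.
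> 3. If no channel is chosen, draw $I_t$ from $p_t(S)\propto\exp(-\eta_t\sum_{f\in S}\tilde L_{t-1}(f))$.
> 4. Let $q_t(f)$ be the resulting conditional probability that $f\in I_t$. Set $\tilde\ell_t(f)=\ell_t(f)\mathbf 1\{f\in I_t\}/q_t(f)$ and $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$.

The new ingredient is the rule for $\xi_t$. Let $Y_t(f)=\tilde L_t(f)/t$, and let $Y_t^{(k)}$ be the $k$-th smallest of these values.

Put $T_m=2^{2^m}$. For $m\ge1$, *phase* $m$ is the interval $[T_m,T_{m+1})$. Its *checkpoints* are the powers of two in $(T_{m-1},T_m]$.

At the start of a phase, each channel receives parameters $\hat\rho_f$ and $\delta_f$. A constant $K\ge1$ is fixed throughout. For $t$ in phase $m$, define
$$\nu_t=\max_{T_m\le s\le t}Y_s^{(k)},\qquad \theta_t(f)=\delta_f\lceil\nu_t/\delta_f\rceil+\omega(\hat\rho_f)+\delta_f,$$
$$\psi_f(y)=(1-\hat\rho_f)y-\delta_f.$$
The map $\psi_f$ describes the effect of one burst on an average loss, with a margin. Writing $\psi_f^i$ for its $i$-th iterate, we define the *level* of $f$ and its exploration parameter by
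$$h_t(f)=\min\{i\ge1:\psi_f^{i-1}(Y_t(f))\le\theta_t(f)\},$$
$$\xi_{t+1}(f)=K^2a(\delta_f)\,\frac{\Lambda_{h_t(f)}(t)}{t},\qquad a(\delta)=\frac{3\cdot10^5\ln(2n)}{\delta^2}.\tag{1}$$
We set $\xi_{t+1}(f)=\infty$ instead if $t<4$, if $Y_t(f)\le Y_t^{(k)}$, or if $\delta_f\le0$.

There are two tunings.

**LADDER$(\rho,\delta)$** uses $\hat\rho_f=\rho$, $\delta_f=\delta>0$ and $K=1$.

**LADDER$(\zeta)$** estimates the gaps. In each phase, let $\hat\Delta_f$ be a median of $Y_s(f)-Y_s^{(k)}$ over the checkpoints $s$. Put
$$D_f=\frac{\hat\Delta_f}{(1-2\zeta)(1-\zeta)},\qquad K=\frac{1+3\zeta}{(1-2\zeta)(1-\zeta)},$$
$$\hat\rho_f=\min\{1/2,\zeta D_f\},\qquad \delta_f=(1-2\zeta)\zeta^2D_f.$$
This tuning also adds $\Lambda_{r_\zeta}(t)/t$ to (1), where $r_\zeta=\max\{1,\lfloor1/\zeta\rfloor-9\}$.

## V. Performance Results in Different Regimes

### A. Adversarial Regime

**Theorem 1.** For any rule $\xi_t\ge0$ based on past observations, Algorithm 1 satisfies
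$$R(T)\le\sqrt{8nT\ln\tbinom nk}+k\sqrt T.$$

In particular, both tunings are safe. The bound is $O(\sqrt{knT\ln(en/k)})$. It saves a factor $\sqrt k$ over the bound of [1], which was believed there to be optimal for exponential weights. Other methods are known to attain $O(\sqrt{knT})$ [12].

### B. Contaminated Regime with a Known Duty Cycle

**Theorem 2.** Against duty cycle $\rho$, LADDER$(\rho,\delta)$ has $\tilde R^*(T)=O(\ln^2T)$ on every instance with $\Delta\ge\omega(\rho)+\delta$. On a noncritical instance with $\Delta>\omega(\rho)$, for every sufficiently small $\delta$, it has
$$\tilde R^*(T)=O\big(\Lambda_{d(\bar\mu)}(T)\ln T\big).$$

**Theorem 3.** Fix a duty cycle $\rho$, a Bernoulli instance $\mu$ with $\mu_{k+1}<1$, and a safe algorithm.

(i) For every $\tau$, even if the algorithm knows $\mu$ and $\rho$,
$$\tilde R^*(T)=\Omega\big(\Lambda_{d(\mu_k)}(T)\ln T\big).$$

(ii) Let $\Delta>\omega(\rho)$. There are $\delta_0>0$ and $\tau_0$, depending only on $\mu$ and $\rho$, such that the following holds for $\tau\ge\tau_0$. Suppose that on each Bernoulli instance with gap at least $\omega(\rho)+\delta_0$, the algorithm has $\tilde R^*(T)=O(T^{1-c})$ for some $c>0$. Then on $\mu$,
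$$\tilde R^*(T)=\Omega\big(\Lambda_{d(\bar\mu)}(T)\ln T\big).$$

Part (i) excludes logarithmic nominal regret at every positive duty cycle. The assumption in (ii) is a consistency condition, which rules out algorithms tailored to one instance. LADDER$(\rho,\delta)$ satisfies it for $\delta\le\delta_0$. Hence, on noncritical instances as in (ii), **the optimal order among safe, consistent algorithms is exactly $\Lambda_{d(\bar\mu)}(T)\ln T$.**

### C. Contaminated Regime with a Known Attacking Strength

**Theorem 4.** Fix an attacking strength $\zeta\in(0,1/2)$.

(i) On every instance and for every bad channel $f$, LADDER$(\zeta)$ has
$$\mathbb EN_T(f)\le\frac{C(\zeta)\ln(2n)}{\Delta_f^2}\,\Lambda_{r_\zeta}(T)\ln T+O(\ln T),$$
where $C(\zeta)$ depends only on $\zeta$.

(ii) There is an instance on which every safe algorithm has $\tilde R^*(T)=\Omega(\Lambda_{\lfloor1/\zeta\rfloor}(T)\ln T)$. If $\zeta>(3-\sqrt5)/2$, there is one on which every safe algorithm has $\tilde R^*(T)=\Omega(\ln^2T)$.

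### D. Stochastic Regime

The upper bounds above include the case of no contamination. The second logarithm can be necessary there as well.

**Theorem 5.** Let $n=2$, $k=1$ and $\zeta=0.45$. Suppose that, for every $\tau$, a safe algorithm has $\tilde R^*(T)=O(T^{1-c})$ with $c>0$ on the Bernoulli instance $(0.05,0.95)$. Then its regret on the uncontaminated Bernoulli instance $(0.05,0.57)$ is $\Omega(\ln^2T)$.

## VI. Proofs of Regrets in Different Regimes

### A. The Adversarial Regime

*Proof of Theorem 1.* Let $w_t(f)=\sum_{S\ni f}p_t(S)$. The $k$-th root of the $k$-th elementary symmetric polynomial is concave on the positive orthant [13]. Therefore
$$F(z)=\ln\mathbb E_{S\sim p_t}\prod_{f\in S}z_f$$
is concave. Since $F(\mathbf 1)=0$ and $\nabla F(\mathbf 1)=w_t$, we have $F(z)\le\sum_fw_t(f)(z_f-1)$.

Define
$$\Phi_t(\eta)=\frac1\eta\Big(\ln\sum_{|S|=k}e^{-\eta\sum_{f\in S}\tilde L_t(f)}-H\Big).$$
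Taking $z_f=e^{-\eta_t\tilde\ell_t(f)}$ gives
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le-\langle w_t,\tilde\ell_t\rangle+\frac{\eta_t}2\sum_fw_t(f)\tilde\ell_t(f)^2.$$
By the power mean inequality, $\Phi_t$ is nondecreasing in $\eta$. So the left sides sum to at least
$$\Phi_T(\eta_T)\ge-\sum_{f\in S}\tilde L_T(f)-H/\eta_T$$
for every $S$. Since $q_t\ge w_t/2$, we also have $\mathbb E\sum_fw_t(f)\tilde\ell_t(f)^2\le2n$.

The estimates are unbiased, and exploration costs at most $k/(2\sqrt t)$ in slot $t$. Thus
$$R(T)\le H/\eta_T+n\sum_{t\le T}\eta_t+k\sqrt T\le\sqrt{8nTH}+k\sqrt T.\qquad∎$$

### B. The Contaminated Regime: Upper Bound

We use Freedman's inequality [14] in the following standard form.

**Lemma 6.** Let a martingale start at zero, have increments bounded by $c$ in absolute value, and have total conditional variance at most $V$. The probability that its absolute value ever reaches $x$ is at most $2\exp(-x^2/(2V+2cx/3))$.

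Fix the jammer, and put
$$M_f(s,u)=\sum_{s<v\le u}\mathbb E\ell_v(f),\qquad e_v(f)=\tilde\ell_v(f)-\mathbb E\ell_v(f),\qquad E_u(f)=\sum_{v\le u}e_v(f).$$
The errors $e_v(f)$ are martingale differences, and $e_v(f)\ge-1$. Their absolute values and conditional variances are at most $1/q_v(f)$.

For $\alpha\le1$, let $G_t(f,x,\alpha)$ be the event that
$$\Big|\sum_{v\le u}\mathbf 1\{q_v(f)\ge x/t\}\,e_v(f)\Big|\le\alpha t\quad\text{for all }u\le t.$$
Lemma 6, with $c=t/x$ and $V=t^2/x$, gives
$$\mathbb P\big(G_t(f,x,\alpha)^c\big)\le2e^{-\alpha^2x/3}.\tag{2}$$
On this event, the total error over any subinterval of $[1,t]$ on which $q_v(f)\ge x/t$ is at most $2\alpha t$ in absolute value.

We analyze both tunings together. Fix deterministic margins $\gamma_f>0$ for the bad channels, and put
$$\alpha_f=\gamma_f/20,\qquad \alpha=\min_{f>k}\alpha_f,\qquad a_f=a(\gamma_f)=750\ln(2n)/\alpha_f^2.$$
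A time $s$ is *accurate* if $|E_s(f)|\le\alpha s$ for all channels. A phase is *prepared* if more than half of its checkpoints are accurate. We assume the following, for some integer $r\ge1$.

**(A1)** For every bad $f$, $\Delta_f\ge\omega(\rho_f)+\gamma_f$.

**(A2)** With $b=750\ln(2n)/\alpha^2$, for all large $u$ we surely have $q_v(f)\ge b/u$ for all $v\le u$ and all $f$.

**(A3)** In every sufficiently late prepared phase, each bad $f$ has $\hat\rho_f\ge\rho_f$ and $\gamma_f\le\delta_f\le K\gamma_f$, and
$$\psi_f^i(\mu_f)>\bar\mu+\omega(\hat\rho_f)+3\delta_f\qquad(1\le i<r).\tag{3}$$

In such a phase, the coefficient $K^2a(\delta_f)$ in (1) lies between $a_f$ and $K^2a_f$.

Sparse exploration need not make any given time accurate with high probability. It does make most checkpoints accurate.

**Lemma 7.** For large $m$, phase $m$ is prepared with probability at least $1-T_m^{-8}$.

*Proof.* Put $J=2^{m-1}$. The checkpoints are $2^j$ for $J<j\le2J$, and $T_m=4^J$. If the phase is not prepared, there are channels $f_j$ and signs $\sigma_j$ with
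$$\sum_j\sigma_j2^{-j}E_{2^j}(f_j)\ge\alpha J/2.$$

Fix one of the $(2n)^J$ choices of channels and signs. The left side is then the final value of a martingale whose increment in slot $v$ is $\sum_{j:2^j\ge v}\sigma_j2^{-j}e_v(f_j)$.

Let $u=\max\{v,2^J\}$. The weights $2^{-j}$ in this increment sum to at most $2/u$, and $1/q_v\le u/b$ by (A2). So the increment is bounded by $2/b$. By Minkowski's inequality, its conditional variance is at most $4/(bu)$. These variances sum to at most $8J/b$.

Lemma 6 and a union bound give failure probability at most
$$2(2n)^Je^{-\alpha^2bJ/67}\le2(2n)^{-10J}\le T_m^{-8}.\qquad∎$$

For $t$ in phase $m$, let $\mathcal E_t$ be the event that:

- phases $m-1$ and $m$ are prepared; and
- $G_u(f',a_f\Lambda_1(u),\alpha_f)$ holds for every $u\in[T_{m-1},t]$, every channel $f'$ and every bad $f$.

Since $T_{m-1}>t^{1/4}$, Lemma 7 and (2) give $\mathbb P(\mathcal E_t^c)=O(t^{-2})$.

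**Lemma 8.** Let $t$ be large and in phase $m$. On $\mathcal E_t$, for all $u\in[T_m,t]$, all bad $f$ and all good $g$,
$$Y_u(f)-Y_u(g)\ge\alpha_f,\qquad Y_u(g)\le\bar\mu+3\alpha_f.$$

*Proof.* Write $\omega_f=\omega(\rho_f)$. We first show that for $u\ge\tau$ and $0\le s\le u$,
$$(\omega_f+\gamma_f)s+M_f(s,u)-M_g(s,u)\ge\gamma_f(1-\rho_f)u\ge10\alpha_fu.\tag{4}$$
Put $x=(1-\rho_f)u-s$. If $x\le0$, then $\omega_fs\ge\rho_fu\ge u-s\ge M_g(s,u)$, which gives (4). If $x>0$, then
$$M_f(s,u)\ge\mu_fx,\qquad M_g(s,u)\le\mu_gx+\rho_fu,$$
because $\rho_g\le\rho_f$. Now (A1) gives (4).

Choose an accurate checkpoint $s_0\in(T_{m-1},T_m]$. We prove the lemma for all $u\in[s_0,t]$ by induction. Suppose it holds at all times in $[s_0,u)$.

At those times the good channels have the $k$ smallest estimates. Hence, for $s_0<v\le u$,
$$q_v(g)\ge\frac1{2n\sqrt u}\ge\frac{a_f\Lambda_1(u)}u.$$
The error of $g$ on any subinterval of $(s_0,u]$ is therefore at most $2\alpha_fu$, and $|E_u(g)|\le3\alpha_fu$. Since $M_g(0,u)\le\bar\mu u$, the second claim follows.

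Call $v\in[s_0,u)$ *far* if $Y_v(f)>Y_v^{(k)}+\omega_f+\gamma_f$. If $v$ is not far, then $h_v(f)=1$ by (A3), so $q_{v+1}(f)\ge a_f\Lambda_1(u)/u$.

If there is no far time, then $|E_u(f)|\le3\alpha_fu$. Inequality (4) with $s=0$ gives $Y_u(f)-Y_u(g)\ge4\alpha_f$.

Otherwise, let $s$ be the last far time. Then $\tilde L_s(f)-\tilde L_s(g)\ge(\omega_f+\gamma_f)s$. The error of $f$ is at least $-1$ in slot $s+1$, and at least $-2\alpha_fu$ on $(s+1,u]$. By (4),
$$\tilde L_u(f)-\tilde L_u(g)\ge10\alpha_fu-4\alpha_fu-1\ge\alpha_fu.\qquad∎$$

Fix a bad channel $f$. Call $t$ *calm* if $[\lfloor\alpha_ft\rfloor,t]$ lies in one phase and $\theta_v(f)$ is constant on it. The next lemma shows that each expensive level is rare enough to offset its cost.

**Lemma 9.** For large $t$ and $1\le i<r$,
$$\mathbb P\big(\mathcal E_t,\ t\text{ calm},\ h_t(f)=i\big)\le2/\Lambda_i(t).$$

*Proof.* Work on the stated event. By Lemma 8, $\nu_t\le\bar\mu+\delta_f$, so $\theta_t(f)\le\bar\mu+\omega(\hat\rho_f)+3\delta_f$.

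Let $y$ solve $\psi_f^i(y)=\theta_t(f)$. Then $y>0$, and (3) gives $y<\mu_f$. Since $h_t(f)=i$,
$$Y_t(f)\le\psi_f(y)\le(1-\rho_f)y-20\alpha_f.\tag{5}$$

Put $x=a_f\Lambda_{i+1}(t)$. If $v\in[\lfloor\alpha_ft\rfloor,t)$ and $Y_v(f)\le y$, then calmness gives $h_v(f)\le i+1$. Hence $q_{v+1}(f)\ge x/t$.

Let $s$ be the last time in this range with $Y_s(f)>y$, or let $s=\lfloor\alpha_ft\rfloor$ if there is none. In both cases,
$$\tilde L_s(f)\ge ys-\alpha_ft,\qquad M_f(s,t)\ge y\big((1-\rho_f)t-s\big).$$
If $G_t(f,x,\alpha_f)$ held, the error on $(s,t]$ would be at least $-2\alpha_ft-1$. We would get
$$\tilde L_t(f)\ge(1-\rho_f)yt-3\alpha_ft-1,$$
contrary to (5). So $G_t(f,x,\alpha_f)$ fails. By (2), this has probability at most $2e^{-\Lambda_{i+1}(t)}\le2/\Lambda_i(t)$. ∎

**Lemma 10.** Under (A1)–(A3), with $r=r_\zeta$ in the second tuning, every bad $f$ has
$$\mathbb EN_T(f)\le(K^2a_f+1)\Lambda_r(T)\ln T+O(\ln T).$$

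*Proof.* Every $k$-set containing $f$ omits some good channel $g$. For fixed $g$, exchanging $f$ for $g$ is injective. So on $\mathcal E_t$, Lemma 8 gives $w_{t+1}(f)\le ke^{-\eta_{t+1}\alpha_ft}$, which is summable.

On the same event, exploring another channel never selects $f$. Since $\mathbb P(\mathcal E_t^c)$ is also summable,
$$\mathbb EN_T(f)\le K^2a_f\sum_{t_0\le t<T}\frac{\mathbb E[\mathbf 1_{\mathcal E_t}\Lambda_{h_t(f)}(t)]}t+\Lambda_r(T)\ln T+O(1),$$
where $t_0$ is a large constant. The middle term covers the extra exploration in the second tuning.

By Lemma 9, the calm part of the expectation is at most $\Lambda_r(t)+2(r-1)$.

For the remaining part, note that $\nu_t\le2$ on $\mathcal E_t$, and that $\nu$ is nondecreasing within a phase. In a late prepared phase, $\theta(f)$ therefore changes at most $2/\gamma_f+1$ times while $\nu\le2$. If $\mathcal E_t$ holds and $t$ is not calm, then $t\in[v,v/\alpha_f]$, where $v$ is such a change time or the start of the phase.

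The sum of $1/t$ over each of these intervals is at most $1+\ln(1/\alpha_f)$. So these times contribute $O(\Lambda_1(T_{m+1}))=O(2^m)$ in phase $m$, on every sample path. The sum over phases with $T_m\le T$ is $O(\ln T)$. ∎

*Proof of Theorem 2.* Take $\gamma_f=\delta$. Then (A1) is the gap assumption. Condition (A2) follows from $\xi_{t+1}\ge a(\delta)/t=b/t$. For $r=1$, condition (3) is empty, and Lemma 10 gives the first claim.

Now let $r=d(\bar\mu)$ on a noncritical instance. For $1\le i<r$ and bad $f$, we have $(1-\rho)^i\mu_f>\bar\mu+\omega(\rho)$. Also $\psi_f^i(\mu_f)\ge(1-\rho)^i\mu_f-i\delta$. So (A1) and (3) hold for small $\delta$, and Lemma 10 applies. ∎

### C. The Contaminated Regime: Lower Bound

*Proof of Theorem 3.* Write $f=k+1$ and $p=1-\mu_f\in(0,1)$.

In case (i), put $\lambda=\mu_k$ and $r=d(\mu_k)$. In case (ii), put $r=d(\bar\mu)$ and choose $\lambda\ge\mu_k$ slightly below $\min\{\bar\mu,\mu_f-\omega(\rho)\}$. Then set $\delta_0=\mu_f-\lambda-\omega(\rho)$. In both cases,
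$$\mu_k\le\lambda<\min\{\bar\mu,\mu_f\},\qquad(1-\rho)^r\mu_f<\lambda+\omega(\rho).$$
Let $\mu'$ be the instance obtained by replacing $\mu_k$ with $\lambda$. Choose $\rho'\in(0,\rho)$ so close to $\rho$ that
$$\beta:=(1-\rho')\lambda+\rho'-(1-\rho')^{r+1}\mu_f>0,$$
and put $\kappa=\beta/(4(r+3))$.

*Step 1: admissible bursts.* Choose an integer $A$ with
$$\frac1A\le\min\Big\{\frac\beta4,\ \frac{\rho-\rho'}2(1-\rho')^{r+1}\Big\}.$$
Block $j$ is $(A^{j-1},A^j]$. It ends with the $r+1$ consecutive windows
$$W_{j,i}=(t_{j,i},t_{j,i+1}],\quad 0\le i\le r,\qquad\text{where } t_{j,i}=\lfloor(1-\rho')^{r+1-i}A^j\rfloor.$$
Contaminating at most one window in each sufficiently late block respects the duty cycle at all times. Indeed, at a slot $v$ of the chosen window $W_{j,i}$, the count is at most
$$A^{j-1}+v-t_{j,i}\le\frac{\rho-\rho'}2v+\rho'v+1\le\rho v.$$

Mark each slot of channel $k$ independently with probability $(\lambda-\mu_k)/(1-\mu_k)<\rho$, and set the marked losses to 1. The losses of channel $k$ become i.i.d. Bernoulli with mean $\lambda$.

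Let $B$ be the event that the marks respect the duty cycle from time $\tau_0$ on. By the strong law of large numbers, we can choose $\tau_0$ so that $\mathbb P(B)\ge1-\kappa$. In case (i) there are no marks, and $\tau_0=1$ works.

*Step 2: a block in which every burst is rarely sampled.* Let $T$ be large, $J=\lfloor\log_AT\rfloor$ and $U=\tilde R^*(T)/\Delta$. For each $j\in(J/2,J]$, draw $\sigma_j$ independently and uniformly from $\{0,\dots,r-1\}$. Set the losses of $f$ to 0 on $W_{j,\sigma_j}$.

On $B$, the marks and these windows form an admissible jammer. Hence $\mathbb E[\mathbf 1_BN_T(f)]\le U$, and the visits in the chosen window of some block $j$ contribute at most $2U/J$ to this expectation.

Fix this $j$, write $W_i=W_{j,i}$, and stop the game at $t=A^j\ge\sqrt{T/A}$. Let $X_i$ count the visits to $f$ in $W_i$. For $i<r$, let $P_i$ be the law given $\sigma_j=i$. Then
$$\mathbb E_{P_i}[\mathbf 1_BX_i]\le U':=1+2rU/J\qquad(i<r).\tag{6}$$

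Define two further laws, with the same marks and earlier blocks.

- Under $P_r$, the only burst in block $j$ is on $W_r$. There, $f$ has loss 0 and all other channels have loss 1.
- The law $Q$ is the same as $P_r$, except that $f$ has loss 0 on all of $W_0,\dots,W_r$.

The law $P_r$ is a mixture of admissible jammers for $\mu'$, with the marks absorbed into the stochastic losses. In case (ii), the assumption gives
$$\mathbb E_{P_r}X_r=O(t^{1-c}).\tag{7}$$
In case (i), we may assume $U\le T^{1/4}$, since otherwise the claim holds at $T$. Then (7) holds with $c=1/2$, because $\mu'=\mu$.

*Step 3: one exponential per burst.* Let $Z_i=X_0+\dots+X_{i-1}$, with $Z_0=0$. Let $i\le r$, and let $F$ be an event determined by the marks and the receiver's choices up to the end of $W_i$. We claim that
$$Q(F,\ Z_i\le z)\le p^{-z}P_i(F).\tag{8}$$

Up to that time, $Q$ and $P_i$ differ only in the losses of $f$ on $W_0,\dots,W_{i-1}$. Condition on all other randomness, including the receiver's. The run under $Q$ is then determined, and it reads $Z_i$ of those losses. Under $P_i$, these particular losses are all zero with probability $p^{Z_i}$, in which case the two runs coincide. This proves (8).

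Define
$$z_0=0,\qquad z_{i+1}=z_i+p^{-z_i}U'/\kappa.$$
By (6), (8) and Markov's inequality,
$$Q(B,\ Z_i\le z_i,\ Z_{i+1}>z_{i+1})\le\kappa\qquad(i<r).$$
Hence $Q(Z_r>z_r)\le(r+1)\kappa$.

*Step 4: safety forces $z_r$ to be large.* Suppose $p^{-z_r}\le t^{c/2}$. Then $z_r=O(\ln t)$. For large $T$, (7) and (8) give $Q(Z_r\le z_r,\ X_r>\kappa t)\le\kappa$. Consequently,
$$\mathbb E_QZ_{r+1}\le z_r+(r+3)\kappa t=\beta t/4+O(\ln t).$$

Given the earlier bursts, the losses under $Q$ are independent across slots. Outside the bursts, $\{1,\dots,k\}$ has the smallest mean loss. Inside a burst, it has the smallest mean loss among sets that omit $f$, and a set containing $f$ improves on it by at most 1. So the receiver's expected advantage over $\{1,\dots,k\}$ is at most
$$t/A+\mathbb E_QZ_{r+1}\le\beta t/2+O(\ln t).$$

The expected advantage of the fixed set $\{1,\dots,k-1,f\}$ over $\{1,\dots,k\}$ is at least
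$$\lambda t_{j,r}+(t-t_{j,r})-\mu_ft_{j,0}\ge\beta t-O(1).$$
Since $Q$ is a distribution over loss sequences fixed in advance, some such sequence has $R(t)\ge\beta t/2-O(\ln t)$. For large $T$, this contradicts safety. Therefore $z_r=\Omega(\ln T)$.

*Step 5: unwinding the recursion.* For $i\ge1$,
$$z_{i+1}=z_i+z_1p^{-z_i}\le2z_ip^{-z_i}\le(e/p)^{z_i}.$$
Taking logarithms $r-1$ times gives $U'/\kappa=z_1=\Omega(\Lambda_r(T))$. Since $\Lambda_r(T)\to\infty$, the definition of $U'$ yields $U=\Omega(\Lambda_r(T)\ln T)$. ∎

### D. The Contaminated Regime: Attacking Strength

*Proof of Theorem 4.* (i) Take $\gamma_f=(1-2\zeta)\zeta^2\Delta_f$ and $r=r_\zeta$. Since $\omega(\rho_f)\le2\zeta\Delta_f$, condition (A1) holds. The extra exploration gives (A2), because $\Lambda_r(u)\to\infty$.

At an accurate time $s\ge\tau$, each channel $f'$ has $|Y_s(f')-\mu_{f'}|\le\rho_{f'}+\alpha$. Moreover, $2\alpha\le(1-2\zeta)\zeta\Delta$. So the good channels have the $k$ smallest estimates, and every bad $f$ satisfies
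$$(1-2\zeta)(1-\zeta)\Delta_f\le Y_s(f)-Y_s^{(k)}\le(1+3\zeta)\Delta_f.$$
In a late prepared phase, the median obeys the same bounds. Thus $\Delta_f\le D_f\le K\Delta_f$, which gives the parameter bounds in (A3).

It remains to check (3) when $r>1$. Put $x=\hat\rho_f+\delta_f\le K\zeta(1+\zeta)\Delta_f$. Then $\psi_f^i(\mu_f)\ge\mu_f-ix$, and the right side of (3) is at most $\mu_k+3x$. It therefore suffices that $(r+2)K\zeta(1+\zeta)<1$. This holds because
$$\frac1{K(1+\zeta)}=\frac{(1-2\zeta)(1-\zeta)}{(1+3\zeta)(1+\zeta)}>1-7\zeta\ge(r+2)\zeta.$$
Lemma 10 now proves (i).

(ii) A jammer with duty cycle $\rho=\zeta\Delta$ is admissible at strength $\zeta$, so Theorem 3(i) applies.

Give the good channels mean $1-2\Delta$ and the bad channels mean $1-\Delta$. For $i=\lfloor1/\zeta\rfloor$,
$$(1-\rho)^i\mu_{k+1}-\mu_k-\omega(\rho)=\big(1-(i+1)\zeta\big)\Delta+O(\Delta^2).$$
This is negative for small $\Delta$, so $d(\mu_k)\le\lfloor1/\zeta\rfloor$.

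If $\zeta>(3-\sqrt5)/2$, then $1-\zeta<\omega(\zeta)$. Taking $\mu_k$ close to 0 and $\mu_{k+1}$ close to 1 gives $d(\mu_k)=1$. ∎

### E. The Stochastic Regime

*Proof of Theorem 5.* Let $U=\mathbb EN_T(2)$ on the uncontaminated instance $(0.05,0.57)$, and let $J=\lfloor\log_{100}T\rfloor$. For some $j\in(J/2,J]$ and $t=100^j$, the number $Z$ of visits to channel 2 in $(0.01t,0.6t]$ has mean at most $2U/J$.

Let $Q$ follow this instance up to time $0.6t$, and then give the losses $(1,0)$ up to time $t$. Let $X$ count the visits to channel 2 in this last interval. Let $P$ be the same law, except that channel 2 has mean $0.95$ on $(0.01t,0.6t]$.

The law $P$ arises from the instance $(0.05,0.95)$ as follows. The jammer sets each of the first $0.01t$ losses of channel 2 to zero independently with probability $0.4$. It also contaminates both channels on $(0.6t,t]$.

The permitted duty cycle is $0.405$. For a large fixed $\tau$, the early locations respect it on an event $B$ of probability at least $0.99$. On $B$ the whole jammer is admissible, since $0.00405t+v-0.6t\le0.405v$ for $v\le t$. Hence $\mathbb E_P[\mathbf 1_BX]=O(t^{1-c})$.

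Each observation counted by $Z$ has likelihood ratio $dQ/dP\le0.43/0.05<9$. Put $z=100(1+2U/J)$, so that $Q(Z>z)\le0.01$. If $9^z\le t^{c/2}$, then for large $T$,
$$Q(B,\ Z\le z,\ X>0.01t)\le9^z\,O(t^{-c})\le0.01.$$
It follows that $\mathbb E_QX\le0.04t$.

Under $Q$, channel 1 has expected total loss $0.43t$, and channel 2 has $0.342t$. The receiver's expected loss is at least $0.43t-\mathbb E_QX\ge0.39t$. This contradicts safety. Therefore $z=\Omega(\ln T)$, and $U=\Omega(\ln^2T)$. ∎

## VII. Implementation Issues and a Numerical Example

The distribution $p_t$ has product weights. It can be sampled, and its marginals computed, in $O(nk)$ arithmetic operations per slot by the dynamic program of [1]. Each level $h_t(f)$ has a closed form because $\psi_f$ is affine.

As an example, take $\mu_k=0.3$ and $\mu_{k+1}=0.5$, the two mean losses used in the simulations of [1]. Theorems 2 and 3 give the following optimal orders.

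| Duty cycle $\rho$ | Depth | Optimal nominal regret |
|---|---|---|
| 10% | 1 | $\ln^2T$ |
| 8% | 2 | $\ln T\,\ln\ln T$ |
| 7% | 3 | $\ln T\,\ln\ln\ln T$ |
| 6% | 4 | $\Lambda_4(T)\ln T$ |
| 5% | 5 | $\Lambda_5(T)\ln T$ |

These statements are asymptotic, and we report no simulations. The constants have not been optimized. In Theorem 4(i), the lower-order term includes the time needed for $\Lambda_{r_\zeta}$ to exceed a gap-dependent constant, which can be extremely large.

## VIII. Conclusion and Future Works

For a receiver that must remain safe against arbitrary jamming, the contamination level determines the order of the nominal regret. Each additional burst that the gap can absorb adds one logarithm to the iterated factor, and no positive contamination level removes that factor.

Two gaps remain. At critical duty cycles, our arguments leave two adjacent depths possible. When only $\zeta$ is known, the upper and lower depths differ by at most nine.

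Our upper bounds also hold for regret measured in the contaminated losses, since that regret is at most $\sum_{f>k}\mathbb EN_T(f)$ for $T\ge\tau$. The lower bounds are specific to the nominal criterion, because under the contaminated losses a receiver can profit from following a burst.
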